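# Nearly Tight Approximation Ratios for Greedy Expansion in Chromatic Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chromatic Correlation Clustering (CCC) asks for a partition of an edge-colored graph into clusters that are close to monochromatic cliques. Klodt et al. [KDD 2021] proved that Pivot is a 3-approximation, but obtained much better clusterings from their heuristic Greedy Expansion (GE). GE draws a random edge, samples up to $g$ of its neighbors, prunes the sample, and grows it greedily. The cap $g=25$ was introduced to save time. We ask what it costs in the worst case.

We determine the expected approximation ratio of GE on single-label instances with $n$ vertices, for every $g$, up to polylogarithmic factors. With uniformly random tie-breaking and $1\le g\le n$, it is $\tilde\Theta(\min\{\sqrt n,n/g\})$, and no tie-breaking rule improves this by more than such factors. If ties go to the lowest vertex index, the ratio is $\tilde\Theta(n/g)$.

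Without the cap, the ratio is exactly $\Theta(\log^2 n)$ under every tie-breaking rule. All lower bounds use a single color. They also give a lower bound of $\Omega(\sqrt{n/\log n})$ for Randomized Maximum Merging.

**Keywords:** correlation clustering, edge-labeled graphs, greedy heuristics, approximation

## 1 INTRODUCTION

Many clustering tasks come with pairwise judgments of similarity. Correlation Clustering (CC) [3] represents them as a graph and seeks a partition that contradicts as few of them as possible. Bonchi et al. [4] added a color to each edge, recording the kind of similarity. In their problem, Chromatic Correlation Clustering (CCC), a good cluster is both dense and consistent in color.

Klodt et al. [8] found that guarantees and observed quality diverge for CCC. They proved that `Pivot` is a 3-approximation, yet it came last in their experiments. The winner on most of their real-world datasets was their heuristic Greedy Expansion (`GE`), for which they gave no guarantee.

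`GE` rests on the observation that the first vertices of a cluster decide how it grows. It therefore starts each cluster from a sample of at most $g$ neighbors of a random edge. How large must this sample be to keep greedy growth on course?

### 1.1 Problem Statement

An instance is a graph $G=(V,E)$ with one color on each edge. A solution $Sol$ partitions $V$ and gives each cluster a color. An edge *agrees* if it lies inside a cluster of its own color. The *disagreements* are all other edges and the non-edges inside clusters. We write $d(Sol)$ for their number and $d^*$ for the optimum. CC is the case of one color.

For $C\subseteq V$, let $e_c(C)$ count the edges of color $c$ (the *$c$-edges*) in $C$, and let $\bar e(C)$ count the non-edges. Define

$$\mathrm{val}(C)=\max_c e_c(C)-\bar e(C),\qquad \mathrm{gain}(C,w)=\mathrm{val}(C+w)-\mathrm{val}(C).$$

An optimally colored partition has $|E|-\sum_C\mathrm{val}(C)$ disagreements. The function gain equals the merge gain of [8].

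The *ratio* of an algorithm is the least $\rho$ such that $\mathrm E[d(Sol)]\le\rho\, d^*$ on all instances with at most $n$ vertices. For a cap $g\ge0$, put

$$R_{\rm any}=\max\Big\{1,\frac n{g+2}\Big\},\qquad R_{\rm rand}=\min\{\sqrt n,\;R_{\rm any}\}.$$

### 1.2 Our Results

We prove the following bounds on the ratio of `GE`. Its description in [8] leaves open how to choose among vertices of equal gain, and this choice turns out to matter.

| Cap | Uniformly random ties | Ties to the lowest index |
|---|---|---|
| constant $g$ | $\Omega(\sqrt{n/\log n})$, $O(\sqrt n\log^2n)$ | $\Omega(n/\log n)$, $O(n\log^2 n)$ |
| any $g$ | $\Omega(R_{\rm rand}/\log^4n)$, $O(R_{\rm rand}\log^2n)$ | $\Omega(R_{\rm any}/\log^4n)$, $O(R_{\rm any}\log^2n)$ |
| none ($g\ge n$) | $\Theta(\log^2n)$ | $\Theta(\log^2n)$ |

The lower bounds for random ties hold for every tie-breaking rule, as do the upper bounds for lowest-index ties. The upper bounds allow any number of colors, and the lower bounds use one.

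Thus, up to logarithmic factors, random tie-breaking is the best rule, and it gives the same worst-case protection as a sample of size $\sqrt n$. With random ties, raising the cap brings a polynomial improvement only beyond that size.

The hard instances also show that Randomized Maximum Merging (`RMM`) [10] has ratio $\Omega(\sqrt{n/\log n})$ for CC.

### 1.3 Related Work

Anava et al. [2] gave the first constant ratios for CCC. Klodt et al. [8] obtained 3 using the `Pivot` algorithm of Ailon et al. [1]. Linear programming then gave 2.5 [13], 2.15 [7] and 1.64 [9]. Our subject is the heuristic `GE`, for which we know of no earlier upper or lower bound.

The closest work concerns greedy merging for CC. Lingas et al. [10] study approximation aspects of several merging heuristics, among them `RMM`. We are not aware of an earlier polynomial lower bound for its expected ratio. Mathieu, Sankur and Schudy [11] show that online greedy merging is $\Theta(n)$-competitive when an adversary orders the vertices. In our setting the starting edge is random, and the graph itself has to mislead the algorithm. Cohen-Addad et al. [5] obtain a ratio below 2 for CC by a stronger local search that inserts whole clusters.

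We borrow several ideas. We compare directly with a fixed colored optimum, as in [8], and separate its clean clusters from the rest, as in [3]. Guiding greedy choices by a random sample is familiar from dense optimization, for example [12]. Our lower bound uses cover-free families [6].

## 2 GREEDY EXPANSION

Algorithm 1 restates `GE` from [8]. We take its sampling step to be uniform without replacement. Neighborhoods refer to the remaining graph.

> **Algorithm 1: Greedy Expansion with cap $g$**
>
> While an edge remains, perform a *round*:
>
> 1. **Seed.** Choose an edge $uv$ uniformly at random and set $C=\{u,v\}$.
> 2. **Sample.** Add $g$ further random vertices of $N(u)\cup N(v)$, or all of them if there are fewer. Exhaust $N(u)\cap N(v)$ first.
> 3. **Shrink.** While $\min_{w\in C}\mathrm{gain}(C-w,w)\le0$, remove a minimizer.
> 4. **Expand.** While $\max_{w\notin C}\mathrm{gain}(C,w)>0$, add a maximizer.
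> 5. Output $C$ with its best color and delete it from the graph.
>
> Finally, output the remaining vertices as singletons.

A *tie-breaking rule* selects the maximizer in step 4. It may depend on the instance and on the run so far. Ties in step 3 are arbitrary throughout.

**Lemma 2.1.** *The set $C$ contains an edge at all times. When it is output, $\mathrm{val}(C)>0$, and for every $D$ it has at most $2D$ vertices of degree at most $D$.*

*Proof.* Suppose all edges of $C$ meet $w$. If $w$ is adjacent to the rest of $C$, its gain is positive. Otherwise $C$ has an isolated vertex, whose gain is strictly smaller than that of $w$. So $w$ is not removed, and an edge survives.

Let $c$ be a best color when shrinking ends. The gain of $w\in C$ is positive, and it is at most the number of $c$-edges minus the number of non-edges at $w$ in $C$. Summing over $w$ gives $\mathrm{val}(C)>0$. Expansion increases the value.

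A vertex of positive gain is adjacent to more than half of the other vertices of the current set. List the survivors of shrinking first, followed by the added vertices in order. The $i$-th vertex has degree greater than $(i-1)/2$, which proves the last claim. □

## 3 APPROXIMATION GUARANTEE

We first show that a random seed in a nearly perfect cluster usually recovers that cluster. The other seeds can do much damage, but only while large, nearly perfect clusters remain. The factor $\log^2n$ measures how long this lasts.

**Theorem 3.1.** *For single-label CCC, `GE` has ratio $O(R_{\rm any}\log^2n)$ under every tie-breaking rule, and ratio $O(R_{\rm rand}\log^2n)$ under uniformly random tie-breaking. The hidden constants are absolute.*

*Proof.* We begin with one round on an arbitrary instance. Fix a set $K$ of $k\ge2$ vertices and a color $c$. A pair is *bad* if it is not a $c$-edge. A *fault* is a bad pair inside $K$ or an edge leaving $K$. Let $z$ be the number of faults.

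For $w\in K$, let $\omega(w)$ be the number of faults at $w$. For $w\notin K$, let $\omega(w)=k$. We extend this weight additively to sets, so $\omega(K)\le2z$.

A set of at least two vertices is *pure* if at most a quarter of its pairs are bad. Let $b(w,C)$ count the bad pairs between $w$ and $C$.

**Lemma 3.2.** *Let $C$ be pure and $w\notin C$.*

*(a) $\mathrm{gain}(C,w)\ge|C|-2b(w,C)$.*

*(b) If $\mathrm{gain}(C,w)\ge2$, then $b(w,C)\le|C|-\mathrm{gain}(C,w)$.*

*Proof.* The color $c$ is best for $C$, which gives (a). If $|C|\ge3$, then $c$ leads every other color by at least $|C|$ edges. Indeed, the lead is at least 3 for $|C|=3$, at least 4 for $|C|=4$, and at least $|C|(|C|-1)/4$ in general. So $c$ is also best for $C+w$, which gives (b). If $|C|=2$, a gain of 2 requires a monochromatic triangle, so (b) holds again. □

The next lemma says that a pure set of small weight keeps the expansion on course.

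**Lemma 3.3.** *Suppose that, at the start of or during expansion, the current set is a pure set $A$ of size $s\le2k$, with $\omega(A)\le s^2/64$ and $z\le sk/128$. Under any tie-breaking rule, the output satisfies*

$$|C\triangle K|\le\frac{40z+4\omega(A)}s.$$

*Proof.* Let $F$ consist of the vertices outside $K$ that lie in $A$ or have at least $s/2$ neighbors in $A\cap K$. Then

$$|F|\le\frac{\omega(A)}k+\frac{2\omega(A)}s\le\frac{4\omega(A)}s\le\frac s{16}.$$

Call $w\in K$ *light* if $\omega(w)\le s/16$. At most $32z/s\le k/4$ vertices of $K$ are not light.

Suppose $C$ is pure, $C\subseteq K\cup F$, and a light vertex $w$ is still missing. Then $b(w,C)\le s/8$, so $w$ has gain at least $|C|-s/4>1$. Expansion therefore adds some vertex $x$, and Lemma 3.2(b) gives $b(x,C)\le s/4$. Hence $C+x$ is pure. Moreover, $x$ has at least $s-s/4-s/16\ge s/2$ neighbors in $A\cap K$, so $x\in K\cup F$. By induction, expansion reaches a subset of $K\cup F$ that contains all light vertices.

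From then on, $|C\cap K|\ge3k/4$. Let $F'$ consist of the vertices outside $K$ with at least $k/4$ neighbors in $K$. We have $|F'|\le4z/k\le s/32$, and so $|F\cup F'|\le k/4$.

While $C\setminus K\subseteq F\cup F'$, any vertex of positive gain has more than $(|C\cap K|-|C\setminus K|)/2\ge k/4$ neighbors in $K$. The inclusion therefore persists. Altogether,

$$|C\triangle K|\le 32z/s+4\omega(A)/s+4z/k,$$

and $4z/k\le8z/s$. □

We now show that such a set $A$ usually appears. Let $\tau=\min\{g+2,k\}$ and $r=\lceil\sqrt k\rceil$. Put $\sigma=\tau$ for an arbitrary tie-breaking rule, and $\sigma=\max\{\tau,r\}$ for random ties. In both cases $\sigma\le k$.

**Lemma 3.4 (One-Round Lemma).** *Choose a pair $uv\subseteq K$ uniformly. If it is bad, set $\lambda=1$. Otherwise run a round with seed $uv$ and set $\lambda=\min\{1,|C\triangle K|/k\}$. For an absolute constant $\gamma$,*

$$\mathrm E[\lambda]\le\frac{\gamma z}{\sigma k}.$$

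*Proof.* If $z=0$, then $K$ is an isolated monochromatic clique and $C=K$. If $z>\sigma k/1000$, the claim is trivial for $\gamma\ge1000$. So assume $1\le z\le\sigma k/1000$. Then $k\ge32$ and $r\le k/4$.

We exclude three events, each of probability $O(z/(\sigma k))$. In later expectations, outcomes already excluded contribute zero.

*Seed.* Let $y=\omega(u)+\omega(v)$, so $\mathrm E[y]\le4z/k$. At most $y$ vertices of $N(u)\cup N(v)$ lie outside $K$. Hence this union has weight at most $2z+ky$, whose expectation is at most $6z$.

Exclude the event that $uv$ is bad or $y>k/4$. It has probability $O(z/k^2)$. Now $u$ and $v$ have at least $k/2$ common neighbors, and $|N(u)\cup N(v)|\le5k/4$.

*Sample.* Let $S$ be the set after sampling. Its size $t$ satisfies $\tau/2\le t\le2\tau$. Put $q=2\tau/k$. Given the seed, any other vertex is drawn with probability at most $q$, and any two others with probability at most $q^2$. For $g\le k/2$ this follows from uniform sampling among the common neighbors. For $g>k/2$ it holds because $q>1$.

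A bad pair of $S$ lies in $K\setminus\{u,v\}$, or lies in $K$ and meets the seed, or has an endpoint outside $K$. Given the seed, the expected number of bad pairs is thus at most

$$q^2z+qy+2\tau qy.$$

Averaged over seeds, this is $O(\tau^2z/k^2)$. Exclude the event that $S$ has more than $t^2/1000$ bad pairs. By Markov's inequality, it has probability $O(z/k^2)$.

*Shrink.* If $S$ has no bad pair, nothing is removed. Otherwise $t\ge32$. Call a vertex *weak* if it lies in more than $t/10$ bad pairs of $S$. At most $t/50$ vertices are weak.

While only weak vertices have been removed, $C$ and each $C-w$ contain at least $0.4t^2$ pairs and are pure. A vertex that is not weak then has gain at least $0.98t-1-t/5>0$, so it is not removed. In both cases, shrinking ends in a pure set $C_0$ with $|C_0|\ge0.98t\ge\tau/3$.

*Early expansion.* For an arbitrary rule, let $A=C_0$. For random ties, follow the expansion for as long as $|C|<r$ and $\omega(C)\le k/4$, and let $A$ be the set reached.

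Before each of these steps, $C\subseteq K$, and at least $k-r-k/4\ge k/2$ vertices $w\notin C$ have $b(w,C)=0$. By Lemma 3.2, the vertices with $b(w,C)=0$ are exactly those of the largest possible gain $|C|$. They all lie in $N(u)$, and adding one preserves purity. Since the choice among them is uniform, the added vertex has expected weight at most $(2/k)(2z+ky)$.

The seed and the sample have expected weight at most $4z/k+6qz$. For random ties, the early steps add at most $12rz/k$. In both cases,

$$\mathrm E[\omega(A)]=O(\sigma z/k).\tag{1}$$

Exclude the event $\omega(A)>\sigma^2/1000$, which has probability $O(z/(\sigma k))$.

*Conclusion.* Let $s=|A|$. If $\sigma=\tau$, then $s\ge|C_0|\ge\sigma/3$. Otherwise $\sigma=r$ and $\omega(A)\le r^2/1000\le k/4$, so the early expansion ended with $s\ge r$. Thus $\sigma/3\le s\le2k$, and the hypotheses of Lemma 3.3 hold. It gives

$$\lambda\le\frac{3\,(40z+4\omega(A))}{\sigma k}.$$

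By (1) and $\sigma\le k$, the expectation of this bound is $O(z/(\sigma k))$. The excluded events contribute at most their probabilities. □

We turn to the whole run. Let $R$ be $R_{\rm any}$ or $R_{\rm rand}$, according to the rule. Since $k/\sigma\le R$, Lemma 3.4 gives $\mathrm E[\lambda]\le\gamma Rz/k^2$.

Fix an optimum solution. Agreements and disagreements now refer to it. For each of its clusters $K$, let $z_K$ count the disagreements that meet $K$ in the original graph. Then $\sum_Kz_K\le2d^*$.

At the start of a round, let $m$ be the number of remaining edges, let $K'$ be the remaining part of $K$, and let $k_K=|K'|$. With the color of $K$, the set $K'$ has at most $z_K$ faults. Call $K$ *clean* if

$$k_K\ge2\quad\text{and}\quad k_K^2\ge4\gamma Rz_K.$$

A cluster that is not clean never becomes clean. Let $\kappa$ be the largest $k_K$ of a clean cluster, or 0 if there is none.

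**Lemma 3.5.** $\mathrm E\big[\sum_{\rm rounds}\kappa^2/m\big]=O(\log^2n)$.

*Proof.* Let $N_j$ count the clean clusters with $k_K\ge2^j$, and define

$$\Psi=\sum_{j=1}^{\lfloor\log_2n\rfloor}\ \sum_{i=1}^{N_j}\frac1i.$$

No $N_j$ ever increases, and initially $\Psi=O(\log^2n)$.

Suppose $2^j\le\kappa<2^{j+1}$, and let $K$ be counted by $N_j$. For $K'$, Lemma 3.4 gives $\mathrm E[\lambda]\le1/4$, and hence $\Pr[\lambda<1/2]\ge1/2$. So with probability at least

$$\frac1{2m}\binom{k_K}2\ge\frac{\kappa^2}{32m},$$

the seed lies in $K'$ and the round removes more than half of $K'$. Then $N_j$ decreases, and $\Psi$ drops by at least $1/N_j$. These $N_j$ events are disjoint, so the expected drop is at least $\kappa^2/(32m)$. Summing over the rounds proves the lemma. □

Call a vertex of the output cluster $C$ *cheap* if its optimum cluster $K$ is not clean, or if the vertex meets at least $k_K$ disagreements in the original graph.

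When $K$ first fails to be clean, $K'$ contains at most $2\gamma Rz_K$ edges. A cheap vertex of the second kind has fewer remaining agreeing edges than original disagreements. So over the whole run, only $O(Rd^*)$ agreeing edges are deleted together with a cheap endpoint.

Let $a(C)$ count the other agreeing edges deleted in the round, and put $\Delta=a(C)-\mathrm{val}(C)$. Every edge is deleted in some round, and at most $d^*$ edges do not agree. Therefore

$$d(Sol)=|E|-\sum_{\rm rounds}\mathrm{val}(C)\le O(Rd^*)+\sum_{\rm rounds}\Delta.\tag{2}$$

A vertex of $C$ that is not cheap has degree below $2\kappa$ and fewer than $\kappa$ agreeing edges. Lemma 2.1 thus gives $\Delta\le4\kappa^2$ in every round. We bound $\mathrm E[\Delta]$, given the earlier rounds, according to the seed.

- **The seed is not an agreeing edge of a clean cluster.** There are at most $d^*+\sum_K2\gamma Rz_K$ such seeds. They contribute $O(Rd^*\kappa^2/m)$.

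- **The seed is an agreeing edge of a clean cluster $K$ of color $c$.** Write $k=k_K$, and define $\lambda$ with respect to $K'$. If $\lambda<1$, then $|C|\le2k$ and
$$a(C)\le e_c(K')+\kappa|C\setminus K'|,$$
$$\mathrm{val}(C)\ge e_c(K')-k|K'\setminus C|-z_K-2k|C\setminus K'|.$$
Hence $\Delta\le z_K+4\lambda\kappa^2$, which also holds for $\lambda=1$. By Lemma 3.4, these seeds contribute at most
$$\frac{k^2}{2m}\Big(z_K+4\kappa^2\,\frac{\gamma Rz_K}{k^2}\Big)=O(Rz_K\kappa^2/m).$$

Summing over $K$ gives $\mathrm E[\Delta]\le O(Rd^*)\,\kappa^2/m$. The theorem follows from (2) and Lemma 3.5. □

## 4 LOWER BOUNDS WITH A CAP

From here on there is one color. The gain of a vertex is then its number of neighbors in $C$ minus its number of non-neighbors in $C$.

Our main gadget forces `GE` to merge two large cliques that have few edges between them. Let $\beta\ge2$ and $k\ge8\beta$ be powers of two. A *zipper* $Z$ of width $\beta$ and size $k$ has blocks $Z_0,Z_1,\dots,Z_{k/\beta+1}$. The blocks $Z_0$ and $Z_1$ have $\beta$ vertices each, and all others have $2\beta$. The edges are as follows.

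- The two *sides* $Z_1\cup Z_3\cup\cdots$ and $Z_2\cup Z_4\cup\cdots$ are cliques.
- Consecutive blocks are completely joined.
- The *entrance* $Z_0$ is a clique, completely joined to $Z_1\cup Z_2$.

The sides have $k+\beta$ and $k$ vertices. At most $5\beta k$ edges do not lie inside a side. In contrast, a cluster that contains all of $Z$ has at least $k^2/2$ non-edges.

**Lemma 4.1 (Zipper Lemma).** *Let $J$ be a set of at most $\beta-2$ vertices outside $Z$ that contains all outside neighbors of $Z$. If $Z_0\subseteq C\subseteq Z_0\cup J$ during expansion, then expansion continues until $Z\subseteq C$, with gain at least 2 in each step.*

*Proof.* Call $\mathrm{gain}(C\cap Z,w)$ the *score* of $w$. While $C\subseteq Z\cup J$, score and gain differ by at most $\beta-2$. Vertices outside $Z\cup J$ have score at most $-\beta$ and are never added.

We proceed in stages, whose *active* sets are $Z_1\cup Z_2$, then $Z_3$, then $Z_4$, and so on. We claim that each missing active vertex has score at least $\beta$, and that its score exceeds that of every vertex in a later block by at least $2\beta$. Given this, the next vertex is active or lies in $J$, and its gain is at least 2.

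Initially the two scores are $\beta$ and $-\beta$. Suppose that $C\cap Z=Z_0\cup\dots\cup Z_i$ with $i\ge2$. The side of $Z_i$ has exactly $\beta$ more vertices in $C$ than the other side. A vertex of $Z_{i+1}$ therefore has score $-|Z_0|-\beta+2|Z_i|=2\beta$. Later blocks have score $-|Z_0|\pm\beta\le0$.

So the claim holds at the start of every stage. It persists within a stage because the active set is a clique and vertices of $J$ do not affect scores. □

It remains to lead a typical seed to the entrance, using few additional disagreements.

**Theorem 4.2.** *On instances with one color, the following hold.*

*(a) Under every tie-breaking rule, `GE` has ratio $\Omega(R_{\rm rand}/\log^4n)$. For constant $g$, it has ratio $\Omega(\sqrt{n/\log n})$.*

*(b) If ties go to the lowest index, `GE` has ratio $\Omega(R_{\rm any}/\log^4n)$. For constant $g$, it has ratio $\Omega(n/\log n)$.*

*Proof.* Let $N=2^L$ be the largest power of two with $4N\le n$. Let $p\ge\max\{8,g\}$ be a power of two, chosen below, and put $\ell=\min\{g+2,L\}$.

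Take a set $B$ of $N$ vertices, divided into $p$ equal *parts*. For (a), make $B$ complete multipartite with these parts. For (b), make $B$ a clique and give its vertices the highest indices.

In each part $P$, choose $2(\ell+1)^2L$ *separating sets* with the following property. For every $w\in P$ and every $T\subseteq P-w$ with $|T|\le\ell$, one of the sets contains $w$ and avoids $T$. Such a family exists by a union bound: there are at most $N^{\ell+1}$ pairs $(w,T)$, and a random subset of density $1/(\ell+1)$ serves a given pair with probability at least $1/(e(\ell+1))$.

A *blocker* of $F\subseteq B$ is a new vertex whose neighborhood in $B$ is $B\setminus F$. We create the following blockers.

- Each separating set gets $2\ell$ blockers.
- For $0\le j<\log_2p$, divide $B$ into *level-$j$ groups* of $2^j$ parts. Each group gets $2^{j+2}\ell$ blockers.

Let $X$ be the set of all blockers. Let $\beta$ be the least power of two with $\beta\ge|X|+\ell p+2$, so that $\beta=O(\ell^3pL)$. Add a zipper of width $\beta$ and size $N$, and make $X\cup Z_0$ a clique.

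We will prove a ratio of $\Omega(N/(\ell^3pL))$. This is trivial if $N/(\ell^3pL)$ is at most a constant, so we may assume $p\le\beta\le N/8$. The graph then has at most $4N$ vertices.

*The first round.* With probability at least $1/32$, the first seed lies in $B$. It then has at least $N/2\ge g$ common neighbors, all in $B\cup X$.

If $\ell=g+2$, no part can contain more than $\ell$ vertices after sampling. If $\ell=L$, the probability that some part does is at most

$$p\binom{N/p}{L-1}\Big(\frac{2g}N\Big)^{L-1}\le\frac{2^L\,2^{L-1}}{(L-1)!}=o(1).$$

Shrinking only removes vertices. So with constant probability, expansion starts from a subset of $B\cup X$ that satisfies

$$C\subseteq B\cup X\cup Z_0,\qquad|C|\ge2,\qquad|C\cap P|\le\ell\ \text{ for each part }P.\tag{3}$$

We show that if (3) holds and $Z_0\not\subseteq C$, then expansion makes another step, of gain at least 2, that preserves (3).

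Let $\mathrm{miss}(w)$ count the non-neighbors of $w$ in $C$. The gain of $w$ is $|C|-2\,\mathrm{miss}(w)$, so expansion minimizes miss. A blocker of $F$ has miss $|C\cap F|$. An entrance vertex has miss $|C\cap B|\le\ell p$.

1. **Some vertex has gain at least 2.** At most three parts satisfy $2|C\cap P|\ge|C|-1$. Any missing level-0 blocker of another part has gain at least 2. If none is missing, then $|C\cap X|\ge4\ell(p-3)\ge2\ell p$. A missing entrance vertex then has gain at least $\ell p$.

2. **No vertex of $Z\setminus Z_0$ is chosen.** Such a vertex has miss $|C\setminus Z_0|$. If $C$ meets $X$, a missing entrance vertex is strictly better. Otherwise $C$ meets $B$, and a level-0 blocker of a part that does not contain all of $C\cap B$ is strictly better.

3. **No part exceeds $\ell$ vertices.** Suppose a vertex $w$ of a part $P$ is chosen. If $C\cap P=\emptyset$, then (3) is preserved. Otherwise, take a separating set that contains $w$ and avoids $C\cap P$. Its blockers have miss 0. They take precedence over $w$, in (a) because $\mathrm{miss}(w)\ge1$, and in (b) by their indices. So they all lie in $C$ already, and $\mathrm{miss}(w)\ge2\ell$.

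   Suppose inductively that $\mathrm{miss}(w)\ge2^{j+1}\ell$ with $j<\log_2p$. The blockers of the level-$j$ group of $w$ have miss at most $2^j\ell$, so they too lie in $C$. Hence $\mathrm{miss}(w)\ge2^{j+2}\ell$. We arrive at $\mathrm{miss}(w)\ge2\ell p$. A missing entrance vertex is then strictly better than $w$, a contradiction.

Thus expansion reaches a set that contains $Z_0$ and satisfies (3). Lemma 4.1 applies with $J=X\cup(C\cap B)$. It follows that $\mathrm E[d(Sol)]=\Omega(N^2)$.

*The optimum.* Take $B$ and the two sides as clusters, and make all other vertices singletons. This costs $O(\beta N+N^2/p)$ in (a) and $O(\beta N)$ in (b).

For (a), choose $p=\Theta(\max\{g,\sqrt{N/L}\})$. For (b), choose $p=\Theta(g+2)$. In both cases $d^*=O(\ell^3pLN)$, so the ratio is $\Omega(N/(\ell^3pL))$. The stated bounds follow from $\ell\le L$, and from $\ell=O(1)$ when $g$ is constant. □

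`RMM` starts from singletons and repeatedly performs a merge of largest positive gain, breaking ties uniformly at random.

**Corollary 4.3.** *`RMM` has ratio $\Omega(\sqrt{n/\log n})$ for CC.*

*Proof.* Use instance (a) with $g=0$. The first merge joins the ends of a uniformly random edge. Merging two singletons gains at most 1, whereas every expansion step above gains at least 2. So if the first edge lies in $B$, `RMM` follows an expansion of `GE` until one cluster contains the zipper. It never splits that cluster. □

## 5 A TIGHT LOWER BOUND WITHOUT A CAP

The two logarithms in Lemma 3.5 come from the number of size scales and from the wait for the last cluster of each scale. Both are necessary. We build a hub that sends certain seeds into a largest zipper that is still intact.

**Theorem 5.1.** *For $g\ge n$ and every tie-breaking rule, `GE` has ratio $\Theta(\log^2n)$, both for CC and for single-label CCC.*

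*Proof.* The upper bound is Theorem 3.1. For the lower bound, let $L$ be the largest integer with $2\cdot2^{10L}\le n$, and put $M=2^{10L}$ and $Q=2^L$. We may assume that $L$ is large. Let $\beta$ be the least power of two with $\beta\ge4L+7$. The graph consists of the following pieces.

- The *hub* $H$ is a clique on $2L+2$ vertices, two of which are called $h$ and $h'$.
- There are $M$ leaves, each joined only to $h$ by a *star edge*.
- For each scale $j=1,\dots,L$, there are $Q$ zippers of width $\beta$ and size $k_j=2^{6L+j}$. Every entrance vertex is joined to $h'$.
- Each zipper has its own *gate*, a clique on $2L+3$ vertices that is completely joined to the zipper. At scale $j$, the gate is also completely joined to a set of $L+1+j$ vertices of $H-h$.

Call an edge *plain* if it lies inside a side of a zipper. Only $O(L\,2^{8L})\le M$ edges are neither plain nor star edges, and there are at most $2M\le n$ vertices. Taking the sides as clusters and all other vertices as singletons shows that $d^*\le2M$.

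We describe a round, assuming that all earlier seeds were plain.

*A plain seed in a side $S$.* Let $S^+$ be $S$ together with its gate, if the gate is still present. We claim that the round outputs exactly $S^+$. By induction over the rounds, all of $S$ is present.

The sample consists of the clique $S^+$ and at most $9\beta$ other vertices. Every vertex outside $S^+$ has at most $5\beta$ neighbors in it. Since $|S|\ge100\beta$, shrinking removes exactly the other vertices, and expansion adds nothing. In particular, a gate is present exactly when its zipper is intact.

*A star seed.* The sample consists of $H$ and all leaves. The leaves have the smallest degree in the sample and negative gain, so shrinking ends with $C=H$.

A gate vertex of scale $j$ now has gain $2j$, and every vertex outside the gates has negative gain. If an intact zipper exists, expansion therefore enters the gate $\Gamma$ of an intact zipper $Z$ of the largest available scale. After this step, the remaining vertices of $\Gamma$ are strictly best until all of them have been added.

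For $C=H\cup\Gamma$, the entrance vertices of $Z$ have gain 3, the other vertices of $Z$ have gain 1, and all remaining vertices have negative gain. The entrance is a clique, so it is added in full next. Lemma 4.1 applies with $J=H\cup\Gamma$. Hence, if a zipper of scale $j$ is intact, the round creates at least $k_j^2/2$ disagreements.

*The probability of a harmful seed.* Give each edge an independent exponential clock of rate 1, and always take the remaining edge with the earliest clock as the seed. Each plain seed is deleted in its own round. By memorylessness, this reproduces the uniform choice of seeds up to and including the first seed that is not plain.

Let $t_j=\ln Q/(2k_j^2)$. Then $Mt_j\le1$ and $t_{j+1}=t_j/4$. Let $\mathcal E_j$ be the intersection of three independent events.

1. The earliest star clock lies in $(t_j/4,t_j]$. This has probability at least $3Mt_j/(4e)$.
2. All clocks of edges that are neither plain nor star edges exceed $t_j$. This has probability at least $1/e$.
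3. In some zipper of scale $j$, all plain clocks exceed $t_j$. Such a zipper has at most $2k_j^2$ plain edges, so this has probability at least $1-(1-1/Q)^Q\ge1/2$.

On $\mathcal E_j$, the first seed that is not plain is a star edge, and a zipper of scale $j$ is intact at that time. The events $\mathcal E_j$ are disjoint. Consequently,

$$\mathrm E[d(Sol)]\ge\sum_{j=1}^L\Omega(Mt_j)\,\frac{k_j^2}2=\Omega(ML\ln Q)=\Omega(\log^2n)\,d^*.\qquad\square$$

## 6 FURTHER WORK

For constant $g$ and random ties, a polylogarithmic gap remains, and we expect the true ratio to be $\Theta(\sqrt n)$. We have no matching upper bound for `RMM`.

Our lower bounds carry over to the multi-label model of [8], since they use one color. Our upper bound does not cover that model, because Lemma 3.2 needs each edge to count for only one color.

Finally, the harmful seeds in Section 5 do not even lie in the clusters they produce. It would be interesting to know whether a simple test relating a cluster to its seed gives uncapped `GE` a constant ratio while preserving its empirical quality.

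## REFERENCES

[1] N. Ailon, M. Charikar, and A. Newman. 2008. Aggregating inconsistent information: Ranking and clustering. *J. ACM* 55, 5.

[2] Y. Anava, N. Avigdor-Elgrabli, and I. Gamzu. 2015. Improved Theoretical and Practical Guarantees for Chromatic Correlation Clustering. In *WWW*, 55–65.

[3] N. Bansal, A. Blum, and S. Chawla. 2004. Correlation Clustering. *Mach. Learn.* 56, 89–113.

[4] F. Bonchi, A. Gionis, F. Gullo, C. E. Tsourakakis, and A. Ukkonen. 2015. Chromatic Correlation Clustering. *ACM Trans. Knowl. Discov. Data* 9, 4.

[5] V. Cohen-Addad, D. R. Lolck, M. Pilipczuk, M. Thorup, S. Yan, and H. Zhang. 2024. Combinatorial Correlation Clustering. In *STOC*. arXiv:2404.05433.

[6] P. Erdős, P. Frankl, and Z. Füredi. 1985. Families of finite sets in which no set is covered by the union of r others. *Israel J. Math.* 51, 79–89.

[7] C. Fan, D. Lee, and E. Lee. 2025. Improved Approximation Algorithms for Chromatic and Pseudometric-Weighted Correlation Clustering. In *NeurIPS*. arXiv:2505.21939.

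[8] N. Klodt, L. Seifert, A. Zahn, K. Casel, D. Issac, and T. Friedrich. 2021. A Color-blind 3-Approximation for Chromatic Correlation Clustering and Improved Heuristics. In *KDD*, 882–891.

[9] D. Lee, C. Fan, and E. Lee. 2025. 1.64-Approximation for Chromatic Correlation Clustering via Chromatic Cluster LP. arXiv:2507.15417.

[10] A. Lingas, M. Persson, and D. Sledneu. 2014. Iterative merging heuristics for correlation clustering. *Int. J. Metaheuristics* 3, 2, 105–117.

[11] C. Mathieu, O. Sankur, and W. Schudy. 2010. Online Correlation Clustering. In *STACS*, 573–584.

[12] C. Mathieu and W. Schudy. 2008. Yet another algorithm for dense max cut: Go greedy. In *SODA*.

[13] Q. Xiu, K. Han, J. Tang, S. Cui, and H. Huang. 2022. Chromatic Correlation Clustering, Revisited. In *NeurIPS*.
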